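# A Single Local Minimum for Fixed-Rank Structured Tyler Estimation when $n/p\to\gamma\neq1$, at Every Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper describes the landscape of Tyler's cost function over the $p\times p$ matrices with a rank-$k$ plus identity structure. The rank is fixed, and the ratio $n/p$ of sample size to dimension stays away from $0$, $1$ and $\infty$. The samples are elliptical with arbitrary radii. Their scatter matrix is arbitrary, except that its $p-k$ smallest eigenvalues have bounded ratios. We prove that, with probability tending to one as $p\to\infty$, this non-convex cost has exactly one second-order critical point. No signal strength or eigenvalue gap is assumed, and the low-rank model may be misspecified. For $n>p$, this point is the global minimizer, and majorization-minimization converges to it from every initialization. For $n<p$, the cost is unbounded below, but the point is still a local minimizer and is computed at a linear rate from an explicit initialization. In both cases, it asymptotically reproduces the principal subspace of a Gaussian sample, and its leading eigenvalues beyond the Tracy–Widom scale.

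## I. Introduction

Elliptical distributions describe heavy-tailed data through a scatter matrix and a radial law. Tyler's estimator [3] recovers the former, up to scale, without knowledge of the latter. When the signal is expected to occupy a small subspace, one minimizes Tyler's cost over the matrices $I_p+H$, with $H$ positive semi-definite of rank $k$. Sun, Babu and Palomar [2] do so by majorization-minimization, and Bouchard, Breloy, Ginolhac, Renaux and Pascal [1] by Riemannian optimization.

The rank constraint destroys the geodesic convexity [4] on which the unstructured theory rests. In [1], the tractability of the estimator for $n<p$ is stated as an open question, and some algorithms are seen to fail at small sample sizes while another succeeds. Even for $n>p$, the guarantees in [1], [2] do not say whether these algorithms compute the estimator or stop at a spurious local minimum.

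We answer these questions with high probability in large dimension. We assume that $k$ is fixed, that $n/p$ stays away from $0$, $1$ and $\infty$, and that the $p-k$ smallest eigenvalues of the scatter matrix have bounded ratios. The contributions fall into three parts.

### A. Landscape of the structured Tyler cost

The Gaussian low-rank likelihood has no spurious local optimum, because its critical points are spanned by eigenvectors of a single matrix [5]. For Tyler's cost, this matrix depends on the critical point through $n$ weights. The same difficulty arises in heteroscedastic principal component analysis [6]. Kac–Rice methods have recently been used to study non-convex losses at proportional sample sizes [7], [8]. Our problem has two features that call for another argument: the loss is singular, and the Hessian at the minimum may be asymptotically degenerate.

We prove that there is exactly one local minimum and that all other critical points are strict saddles. The main danger is that one sample receives a large weight, creates its own principal direction, and thereby justifies that weight. We reduce this feedback to a scalar equation. For every noise spectrum, the equation has no solution when $n>p$, and only unstable solutions when $n<p$.

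To dispense with a signal assumption, we bound the gaps between sample eigenvalues uniformly over the scatter matrix, using Caffarelli's contraction theorem [9]. A related gap comparison for additive Hermitian noise was obtained through Dyson Brownian motion in [10].

### B. Algorithms with global guarantees

Convergence of the unstructured Tyler iteration is well understood; see, e.g., [11], [12]. We show that its low-rank counterpart reaches the global minimizer from every starting point when $n>p$, and we bound the number of iterations. This fails when $n<p$, since the cost is then unbounded below. However, an initialization inspired by randomized range finding [13] still leads to the unique local minimizer at a linear rate.

### C. Statistical performance

Unstructured robust estimators are known to behave like sample covariance matrices in large dimension [14], [15]. As in [16], we compare with the Gaussian sample that has the same directions as the data. The structured estimator has asymptotically the same principal subspace, and the same leading eigenvalues up to a relative error $O(p^{-0.7})$. This includes the case $n<p$ and the case of undetectable signals.

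## II. Background

### A. Elliptical samples and the structured Tyler estimator

The data are real or complex, and $\cdot^H$ is the conjugate transpose. We observe
$$z_i=r_iR_0^{1/2}\zeta_i,\qquad 1\le i\le n,$$
where the $\zeta_i$ are independent and uniform on the unit sphere in dimension $p$. The radii $r_i>0$ are arbitrary and may depend on the directions. We set $\gamma=n/p$.

Let $\mathcal M$ be the manifold of matrices $I_p+H$ with $H\succeq0$ of rank $k$, and let $\overline{\mathcal M}$ be its closure. Tyler's cost is
$$L(R)=p\sum_i\log(z_i^HR^{-1}z_i)+n\log\det R .$$
A *second-order critical point* is a point of $\mathcal M$ with zero gradient and positive semi-definite Hessian. This notion does not depend on the Riemannian metric, and it includes all local minima.

Given positive weights $w$, let $\lambda_1\ge\lambda_2\ge\cdots$ and $u_1,u_2,\dots$ be the eigenvalues and eigenvectors of $S(w)=\sum_iw_iz_iz_i^H$, with ties broken arbitrarily. Define
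$$R(w)=I_p+\sum_{j\le k}(\lambda_j/\gamma-1)_+\,u_ju_j^H,\qquad w_i(R)=\frac1{z_i^HR^{-1}z_i}.$$
The majorization-minimization scheme of [2], with the noise level fixed to one, is
$$R^{(m+1)}=R\big(w(R^{(m)})\big).\tag{1}$$
For each $i$, fix a set $J_i$ of $\lceil\sqrt p\,\rceil$ indices different from $i$, and let
$$w_i^{\rm init}=\operatorname{dist}\big(z_i,\operatorname{span}\{z_l:l\in J_i\}\big)^{-2}.\tag{2}$$

Rescaling a sample adds a constant to $L$ and changes neither (1) nor $R(w^{\rm init})$. We may therefore replace the $z_i$ by the columns $x_i$ of
$$X=R_0^{1/2}G,$$
where $G$ has independent centered Gaussian entries of variance $1/p$, circular in the complex case. We call $XX^H/\gamma$ the *oracle covariance*. It is the sample covariance matrix of $n$ Gaussian vectors with covariance $R_0$ and the same directions as the data.

### B. Assumptions and main result

Let $\tau_1\ge\dots\ge\tau_p>0$ be the eigenvalues of $R_0$. We fix $k\geq1$ and $\kappa>1$, and assume
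$$\kappa^{-1}\le\gamma\le\kappa,\qquad|\gamma-1|\ge\kappa^{-1},\qquad\tau_{k+1}\le\kappa\tau_p.\tag{A}$$
The scale of $R_0$ is chosen so that $\tau_{k+1},\dots,\tau_p$ have mean one.

Assumption (A) covers the model $R_0=I_p+H$ of [1] for every $H\succeq0$ of rank at most $k$, including $H=0$ and arbitrarily large $H$. It also allows colored noise.

**Theorem 1.** *The following statements hold with probability tending to one as $p\to\infty$, uniformly over $n$ and $R_0$ satisfying (A).*

1. *$L$ has exactly one second-order critical point $\widehat R$ on $\mathcal M$. Its Hessian there is positive definite.*

2. *If $n>p$, then $\widehat R$ is the unique global minimizer on $\overline{\mathcal M}$. Iteration (1) converges to $\widehat R$ from every $R^{(0)}\in\overline{\mathcal M}$, and*
$$L(R^{(m)})-L(\widehat R)\le p\,(3/4)^{m-m_0}\quad\text{for } m>m_0=4p\big(L(R^{(0)})-L(\widehat R)\big).$$
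*If $n<p$, then $\inf_{\mathcal M}L=-\infty$.*

3. *In both cases, iteration (1) started at $R(w^{\rm init})$ converges to $\widehat R$, and $0\le L(R^{(m)})-L(\widehat R)\le p\,(3/4)^m$ for $m\ge1$.*

4. *The $k$ leading eigenvalues of $\widehat R$ and of the oracle covariance agree up to a factor $1+O(p^{-0.7})$. The Grassmann distance between their $k$-dimensional principal subspaces tends to zero.*

Below, $c$ and $C$ are positive constants depending only on $k$ and $\kappa$, the dimension $p$ is large, and $\|\cdot\|$ is the Euclidean or operator norm. The exponents are not optimized.

## III. Optimality conditions in terms of the weights

Write $w_i=e^{t_i}$, $W=\operatorname{diag}(w)$ and
$$K_0=X^HX,\qquad K=W^{1/2}K_0W^{1/2}.$$
The $n\times n$ matrix $K$ has the same nonzero eigenvalues $\lambda_j$ as $S(w)$. Let $v_j$ be its orthonormal eigenvectors. The singular value decomposition of $XW^{1/2}$ gives
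$$d_i:=w_ix_i^HR(w)^{-1}x_i=\sum_{j\le k}\min(\lambda_j,\gamma)|v_j(i)|^2+\sum_{l>k}\lambda_l|v_l(i)|^2.\tag{3}$$

Set $\ell=L/p$ and
$$\mathcal L(R,t)=\sum_i\big(e^{t_i}x_i^HR^{-1}x_i-t_i-1\big)+\gamma\log\det R.$$
The minimum of $\mathcal L$ over $t$ is $\ell(R)$, attained at $t(R)=\log w(R)$. Its minimum over $R\in\overline{\mathcal M}$, denoted $F(t)$, is a Gaussian likelihood problem. It is attained at $R(w)$, and only there if $\lambda_k>\lambda_{k+1}$ [5]. Hence
$$F(t(R))\le\ell(R),\qquad \ell(R(w))=F(t)-\sum_i(d_i-1-\log d_i).\tag{4}$$

When $\lambda_k>\gamma$, define, for $s\in\mathbb R^n$ and $D_s=\operatorname{diag}(s)$,
$$\mathcal K(s)=\gamma\sum_{j,j'\le k}|v_j^HD_sv_{j'}|^2+2\sum_{j\le k<l}\frac{(\lambda_j-\gamma)\lambda_l}{\lambda_j-\lambda_l}\,|v_j^HD_sv_l|^2.\tag{5}$$
A term with $\lambda_j=\lambda_l$ is zero if $v_j^HD_sv_l=0$, and infinite otherwise.

**Proposition 1.** *(a) Let $R$ be a second-order critical point and $w=w(R)$. Then, for a suitable breaking of ties, $R=R(w)$ and $\lambda_k>\gamma$. Moreover, $d_i=1$ and $\mathcal K(e_i)\le1$ for all $i$.*

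*(b) If $\lambda_k>\max(\gamma,\lambda_{k+1})$, then $F$ is smooth near $t$, with*
$$\partial_iF=d_i-1,\qquad\nabla^2F[s,s]=\sum_id_is_i^2-\mathcal K(s).$$
*If, in addition, all $d_i=1$ and $\mathcal K(s)<\|s\|^2$ for $s\ne0$, then $R(w)$ is a critical point of $L$ with positive definite Hessian.*

*Proof.* Consider a curve in $\mathcal M$ whose inverse is $R^{-1}+\epsilon\,\Xi+\frac12\epsilon^2\,\Xi_2+o(\epsilon^2)$. With $w=w(R)$ and $S=S(w)$, the derivatives of $\ell$ are
$$\ell'=\operatorname{tr}((S-\gamma R)\Xi),\qquad \ell''=Q(\Xi)-\sum_i(w_ix_i^H\Xi x_i)^2,$$
where $Q(\Xi)=\operatorname{tr}((S-\gamma R)\Xi_2)+\gamma\operatorname{tr}((R\Xi)^2)$.

Criticality means that $S-\gamma R$ vanishes on the range of $R-I_p$. Thus $R$ and $S$ share an eigenbasis, in which the first $k$ eigenvalues of $R$ are $\lambda_j/\gamma>1$. At this stage the $\lambda_j$ need not be ordered.

Since $I_p-R^{-1}$ has rank $k$ along the curve, its Schur complement vanishes. The lower right block of $\Xi$ is therefore zero, and
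$$(\Xi_2)_{ll}=-2\sum_{j\le k}\frac{|\Xi_{jl}|^2}{1-\gamma/\lambda_j}\qquad(l>k).$$
It follows that
$$Q(\Xi)=\frac1\gamma\sum_{j,j'\le k}\lambda_j\lambda_{j'}|\Xi_{jj'}|^2+2\sum_{j\le k<l}\frac{\lambda_j-\lambda_l}{1-\gamma/\lambda_j}|\Xi_{jl}|^2.$$
If $\ell''\ge0$ in all directions, then $Q\ge0$. The selected eigenvalues are then the largest ones, so $R=R(w)$ and $d_i=1$.

The matrix $\sum_is_iw_ix_ix_i^H$ has entries $\sqrt{\lambda_j\lambda_l}\,v_j^HD_sv_l$ in this basis. By the Cauchy–Schwarz inequality, $\mathcal K(s)$ is the best constant in
$$\Big(\sum_is_iw_ix_i^H\Xi x_i\Big)^2\le\mathcal K(s)\,Q(\Xi).\tag{6}$$
Taking $s=e_i$ proves (a).

Under the assumption of (b), $R(w)$ is smooth in $t$ and $Q$ is positive definite. The second derivative of $\mathcal L$ at $(R(w),t)$ is
$$\sum_id_is_i^2+2\sum_is_iw_ix_i^H\Xi x_i+Q(\Xi).$$
Minimizing over $\Xi$ gives the Hessian of $F$. For the last claim, apply (6) with $s_i=w_ix_i^H\Xi x_i$. ∎

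## IV. Spectral estimates for the Gaussian sample

We may take $R_0$ diagonal. Let $G_1$ be the first $k$ rows of $G$, with columns $f_i$, and let $G_2$ be the remaining rows. Then
$$K_0=G_1^H\operatorname{diag}(\tau_1,\dots,\tau_k)G_1+N,\qquad N=G_2^H\operatorname{diag}(\tau_{k+1},\dots,\tau_p)G_2.$$
Denote the eigenvalues of $K_0$ by $\lambda_j^0$. Let $E_x$ be its spectral projector onto the eigenvalues that are at least $(1-x)\lambda_{k+1}^0$. In the real case, "unitary" means orthogonal.

### A. Comparison of singular value gaps

We use the following form of Caffarelli's theorem [9], [17]. Let $e^{-V}$ and $e^{-V'}$ be smooth probability densities on a Euclidean space, with $\nabla^2V\preceq\alpha I\preceq\nabla^2V'$ for some $\alpha>0$. Then the Brenier map from the first to the second is $1$-Lipschitz.

**Proposition 2.** *$X$ can be coupled with a copy $G'$ of $G$ so that their ordered singular values satisfy*
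$$\sigma_j(X)-\sigma_l(X)\ge\kappa^{-1/2}\big(\sigma_j(G')-\sigma_l(G')\big),\qquad j<l\le\min(n,p).$$

*Proof.* Let $O$ be an independent Haar unitary matrix. Set $\beta=1$ for real data and $\beta=2$ for complex data. The density $e^{-V(Y)}$ of $OX$ is proportional to
$$\mathbb E_O\exp\big(-\tfrac{\beta p}2\operatorname{tr}(Y^HOR_0^{-1}O^HY)\big).$$
We have $R_0^{-1}\preceq\kappa I$, and mixtures of log-convex functions are log-convex. Hence $\nabla^2V\preceq\beta p\kappa I$, and the Brenier map $\nabla\psi$ onto the law of $\kappa^{-1/2}G$ is $1$-Lipschitz. Thus both $\psi$ and $\frac12\|\cdot\|_F^2-\psi$ are convex and differentiable.

Both laws are invariant under left and right unitary multiplication. By uniqueness of the Brenier map, so are these two functions. The gradient of such a function at $U\operatorname{diag}(\sigma)V^H$, with $\sigma$ decreasing, is $U\operatorname{diag}(y)V^H$ with $y$ nonnegative and decreasing [18]. The two gradients add up to the identity map. Therefore $\sigma(X)$ is the sum of $\sigma(\nabla\psi(OX))$ and a decreasing vector. ∎

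### B. A high-probability event

Set
$$\eta=p^{-1/2}\log p,\qquad\delta=p^{-0.49},\qquad\Delta=p^{-2/7}.$$
For $\lambda\ge(1-\delta/2)\lambda^0_{k+1}$, let $Z_\lambda$ be the inverse of $I-K_0/\lambda$ on the kernel of $E_\delta$, extended by zero.

**Proposition 3.** *The following hold with probability tending to one.*

- **(E1)** *$\|N\|\le C$, $\max_{i,l}|(N-I)_{il}|\le\eta$ and $\max_i\|f_i\|\le\eta$. For any fixed $c>0$, there is $c'>0$ such that $\sum_{i\in T}f_if_i^H\succeq c'I_k$ whenever $|T|\ge cn$.*

- **(E2)** *$1-\lambda^0_{k+1}/\lambda^0_k\ge p^{-0.68}$, and $\operatorname{rank}E_x\le Cpx^{3/2}$ for $p^{-1/2}\le x\le1$.*

- **(E3)** *For $Y\in\{I,N\}$, all $i$ and all $\lambda\ge(1-\delta/2)\lambda^0_{k+1}$, we have $|(YZ_\lambda)_{ii}|\le C$ and*
$$\|e_i^HYE_\delta\|+\delta\|e_i^HYZ_\lambda\|+\max_{l\ne i}|(YZ_\lambda)_{il}|\le p^{-0.365}.$$

- **(E4)** *With $D_0=\operatorname{diag}(N_{ii}-1)$, we have $\|E_\Delta D_0E_\Delta\|\le p^{-0.71}$.*

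*Proof.* (E1) The first three bounds are standard Gaussian estimates [21]. For the last one, apply the uniform law of large numbers to slabs in dimension $k$. For a small constant $\epsilon$, it shows that, for every unit vector $v$, at most $cn/2$ indices satisfy $|v^Hf_i|\le\epsilon/\sqrt p$.

(E2) We use two facts about the white matrix $G$. First, $p^{2/3}(\sigma_k(G)-\sigma_{k+1}(G))$ has an almost surely positive limit in law when $\gamma$ converges [19]. Second, eigenvalue rigidity [20] gives, with probability tending to one,
$$\#\{l:\sigma_l(G)\ge\sigma_{k+1}(G)-x\}\le Cpx^{3/2}\qquad(x\ge p^{-1/2}).$$
Since $\lambda_{k+1}^0\le\|N\|\le C$, Proposition 2 turns these facts into (E2).

(E3) The law of $G$ is invariant under right unitary multiplication. Consequently, the matrices $YE_x$ and $YZ_\lambda$, at a fixed value of $\lambda_{k+1}^0/\lambda$, have conjugation-invariant laws. For any such matrix $M$, concentration of quadratic forms on the sphere [21] gives
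$$\Big|\Big(M-\frac{\operatorname{tr}M}nI\Big)_{il}\Big|\le\frac{\log^2p}{n}\|M\|_F,\qquad\|e_i^HM\|\le\frac{\log^2p}{\sqrt n}\|M\|_F,\tag{7}$$
except with probability smaller than every power of $1/p$.

The nonzero eigenvalues of $Z_\lambda$ are positive and at most $2/x_l$, where $x_l=1-\lambda^0_l/\lambda^0_{k+1}>\delta$. Dyadic summation with (E2) yields
$$\operatorname{tr}Z_\lambda\le Cp,\qquad\|Z_\lambda\|_F^2\le Cp\delta^{-1/2},\qquad\|E_\delta\|_F^2\le Cp\delta^{3/2}.$$
By (7), the diagonal entries in (E3) are bounded, and the other three terms are $O(\delta^{3/4}\log^2p)$. A grid of mesh $p^{-10}$ in $\lambda^0_{k+1}/\lambda$ makes these bounds uniform in $\lambda$.

(E4) Let $E=E_\Delta$, of rank $r\le Cp^{4/7}$. Given $G$, let $O$ act as the identity on the range of $E$ and as a Haar matrix on its kernel (special orthogonal in the real case). Then $GO$ has the same law as $G$ and the same projector $E$. We may thus study $O^HNO$ in place of $N$.

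Its conditional mean is $\bar N=ENE+\alpha(I-E)$, with $|\alpha|\le C$ and $\operatorname{tr}\bar N=\operatorname{tr}N$. We have $\operatorname{tr}N/n=1+O(p^{-1}\log p)$ with high probability. Applying (7) to $\bar N-\alpha I$ then gives
$$\max_i|\bar N_{ii}-1|\le C\sqrt r\,p^{-1}\log^2p.$$

Let $\xi$ be the diagonal of $O^HNO-\bar N$. For $s\in\mathbb R^n$, the map $O\mapsto\langle s,\xi\rangle$ is $2\|N\|\|s\|$-Lipschitz in Frobenius norm. It is therefore sub-Gaussian with constant $C\|s\|/\sqrt p$ [22]. Talagrand's comparison theorem [21] bounds the expected supremum of such linear forms by $Cp^{-1/2}$ times the same supremum for a standard Gaussian vector $\xi'$. Together with the matrix Khintchine inequality [21] and (7), this gives
$$\mathbb E_O\|ED_\xi E\|\le\frac C{\sqrt p}\,\mathbb E\|ED_{\xi'}E\|\le C\sqrt{\frac{\log p}p}\,\max_i\|Ee_i\|\le C\frac{\sqrt r}{p}\log^3p.$$
Since $\sqrt r/p\le Cp^{-5/7}$ and $5/7>0.71$, Markov's inequality concludes. ∎

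### C. Limiting spectrum

To prove Theorem 1, it suffices to show that every sequence of models satisfying (A) has a subsequence along which the conclusions hold almost surely for large $p$. We may thus assume that $\gamma$ converges, and we use the same letter for its limit. We may also assume that the spectral distribution of $R_0$ converges to a law $\nu$ on $[\kappa^{-1},\kappa]$ with mean one.

The spectral distribution of $K_0$ then converges to a compactly supported law $\mu$ with mean one [23]. Let $x_+$ be the right end of its support and $g(x)=\int(x-\lambda)^{-1}d\mu(\lambda)$. For $x>x_+$, the number $u=1/(\gamma g(x))$ lies above the support of $\nu$, and [24]
$$x=u\Big(\gamma+\int\frac{\tau\,d\nu(\tau)}{u-\tau}\Big),\qquad\frac{dx}{du}>0.\tag{8}$$
In particular, $\liminf\lambda_{k+1}^0\ge x_+\ge\gamma+1$. By (7), we also have
$$\max_{i,l}\big|\big((x-K_0)^{-1}-g(x)I\big)_{il}\big|\to0\quad\text{for every rational }x<0.\tag{9}$$

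After a further extraction, (9) holds almost surely, and so do (E1)–(E4) for large $p$. The next section is deterministic.

## V. Landscape of the structured Tyler cost

**Definition 1.** The weights $w$ are *admissible* if $\max_i|d_i-1|\le1/p$. When $\gamma<1$, we also require that $\lambda_k>\gamma$ and $\mathcal K(e_i)\le1$ for all $i$.

By Proposition 1, every second-order critical point has admissible weights. We show that all admissible weights lie in one small box, on which $F$ is strongly convex.

Let $\Pi$ be the projector onto $v_1,\dots,v_k$, and let $P$ be the projector onto the range of $W^{1/2}G_1^H$. Set
$$B=W^{1/2}NW^{1/2},\qquad K_-=K(I-\Pi).$$
Then $K-B\succeq0$ and $(I-P)(K-B)=0$. It follows that $\|K_-\|\le\|B\|$ and $\operatorname{tr}K_-\le\operatorname{tr}B$.

We split the spectral measure of $K$ at $e_i$ into two parts. The measure $\mu_i^+$ puts mass $|v_j(i)|^2$ at $\lambda_j$ for $j\le k$, and $\mu_i^-$ does so for $j>k$. With $h_i$ the total mass of $\mu_i^+$,
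$$\mathcal K(e_i)=\gamma h_i^2+2\iint\frac{(\lambda-\gamma)\lambda'}{|\lambda-\lambda'|}\,d\mu_i^+(\lambda)\,d\mu_i^-(\lambda').\tag{10}$$

### A. A priori bounds on the weights

**Proposition 4.** *Admissible weights satisfy $1-C\eta\le w_i\le C$ for all $i$.*

*Proof.* Let $T$ index the $2k$ largest weights, and let $w_T$ be the smallest of them. By (E1), $K_{TT}\succeq B_{TT}\succeq\frac12w_TI$. Since $K-K_-$ has rank $k$, the matrix $(K_-)_{TT}\succeq0$ has at least $k$ eigenvalues no smaller than $w_T/2$. Its trace is at most $4k$ by (3). Hence $w_T\le8$.

Now let $w_i$ be the largest weight. Let $y$ be the projection of $e_i$ onto the eigenspaces of $K$ with eigenvalue at most $\sqrt{w_i}$. Then $y^HBy\le\sqrt{w_i}$, so $|(NW^{1/2}y)_i|\le2w_i^{1/4}$. Separating the index $i$, the rest of $T$, and the complement of $T$ gives
$$(NW^{1/2}y)_i=N_{ii}\sqrt{w_i}\,y_i+O(\eta\sqrt{w_i})+O(1).$$
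Thus $\|y\|^2=y_i\le C\epsilon$, where $\epsilon=w_i^{-1/4}+\eta$. By (3), $\mu_i^-$ has mass at most $2/\sqrt{w_i}$ above $\sqrt{w_i}$. So $\mu_i^+$ has mass at least $1-C\epsilon$ there.

- If $\gamma>1$, then (3) gives $d_i\ge\gamma-C\epsilon$.
- If $\gamma<1$, then $\int\lambda'\,d\mu_i^-\ge d_i-\gamma$, and (10) gives $\mathcal K(e_i)\ge\gamma+2(1-\gamma)-C\epsilon$.

Both contradict admissibility for small $\epsilon$. This proves the upper bound.

Next, $\sum_id_i\le\gamma k+\operatorname{tr}B$ implies $\sum_iw_i\ge n/2$. At least $cn$ weights therefore exceed $1/4$. By (E1), $G_1WG_1^H\succeq cI$, and so
$$\|Pe_i\|\le C\sqrt{w_i}\,\eta\quad\text{for all }i.\tag{11}$$
Let $\widetilde K$ be obtained from $K$ by replacing $\lambda_j$ with $\min(\lambda_j,\gamma)$ for $j\le k$. Then $d_i=\widetilde K_{ii}$, $\widetilde K\preceq K$ and $\|\widetilde K\|\le C$. Since $K$ and $B$ agree on the kernel of $P$,
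$$\sqrt{d_i}\le\|B^{1/2}(I-P)e_i\|+C\|Pe_i\|\le\sqrt{w_i}\,(1+C\eta).$$
This is the lower bound. ∎

**Proposition 5.** *Let $\rho_i^2=\|Pe_i\|^2+\|\Pi e_i\|^2+\|\Pi Be_i\|^2$. For any weights bounded above by a constant,*
$$|d_i-w_iN_{ii}|\le C\rho_i^2,\qquad\sum_i\rho_i^2\le C.\tag{12}$$

*Proof.* The Hermitian matrix $A=K_--B$ is bounded. It satisfies $(I-P)A(I-\Pi)=0$ and $A\Pi=-B\Pi$. Hence
$$A=PA(I-\Pi)-B\Pi.$$
Taking adjoints gives $\|Ae_i\|\le C\rho_i$. The same identity then gives $|A_{ii}|\le C\rho_i^2$. Finally, $B_{ii}=w_iN_{ii}$ and $0\le d_i-(K_-)_{ii}\le\gamma\|\Pi e_i\|^2$. The second bound holds because $P$ and $\Pi$ have rank $k$. ∎

For admissible weights, this yields
$$\sum_i|w_iN_{ii}-1|\le C.\tag{13}$$
Only a bounded number of weights can thus stay away from one.

### B. No sample sustains its own principal direction

The following proposition is the central step.

**Proposition 6.** *Uniformly over admissible weights, $\max_i|w_i-1|\to0$.*

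*Proof.* Suppose not. By Proposition 4, along a subsequence there are admissible weights and indices $i$ with $w_i\to w_*\in(1,\infty)$.

*Step 1: the limiting spectral measure.* For rational $x<0$,
$$((x-K)^{-1})_{ii}=w_i^{-1}\big((xW^{-1}-K_0)^{-1}\big)_{ii}.$$
Replacing by $1$ the weights within $\epsilon$ of $1$ changes this quantity by $O(\epsilon)$. By (13), the remaining indices form a set $T$ of bounded size. After the replacement, the $T\times T$ block of the inverse on the right is
$$\Big(\big[((x-K_0)^{-1})_{TT}\big]^{-1}+x(W_{TT}^{-1}-I)\Big)^{-1}.$$
Using (9), and then letting $\epsilon\to0$, we obtain
$$((x-K)^{-1})_{ii}\to g_*(x)=\frac1{w_*/g(x)-(w_*-1)x}.$$
As $x\to-\infty$, $1/g_*(x)=x-w_*+o(1)$. Therefore $\mu_i^++\mu_i^-$ converges weakly to a probability measure $\mu_*$ with transform $g_*$ and mean $w_*$.

Extract limits $\mu^+$ and $\mu^-$ of the two parts. The measures $\mu_i^-$ have uniformly bounded support. Since $\lambda_k\ge(1-C\eta)\lambda_k^0$, the measure $\mu^+$ is supported in $[x_+,\infty)$. Passing to the limit in (3) gives
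$$1=w_*-\int(\lambda-\gamma)\,d\mu^+(\lambda).\tag{14}$$
In particular, $\mu^+\ne0$.

*Step 2: the outlier.* Parametrize $x>x_+$ by $u$ as in (8). Let $\langle\cdot\rangle$ denote the mean under the probability measure $\tau\,d\nu(\tau)$, and set
$$y=\frac1{u-\tau},\qquad M_j=\langle y^j\rangle,\qquad a=\frac{uM_1}\gamma-1,\qquad b=\frac{\langle\tau y^2\rangle}\gamma=\frac{uM_2-M_1}\gamma.$$
Then $x-\gamma=\gamma(u+a)$ and $dx/du=\gamma(1-b)$, so $0<b<1$. By monotone convergence, $M_1$, $M_2$, $a$ and $b$ extend continuously to $x=x_+$, where $b\le1$.

Define the increasing function $\omega(x)=1+\gamma/M_1$. Substituting (8) into $g_*$ gives
$$\int\frac{\lambda\,d\mu_*(\lambda)}{x-\lambda}=xg_*(x)-1=\frac{w_*}{\omega(x)-w_*}.\tag{15}$$
Hence the restriction of $\mu_*$ to $[x_+,\infty)$ is a single atom, at the point $x_*$ where $\omega(x_*)=w_*$. Its mass is $q(x_*)$, where
$$q(x)=\frac{\omega(x)}{x\,\omega'(x)}=\frac{M_1(1-b)}{uM_2}.$$
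The measure $\mu^+$ is thus an atom at $x_*$, of mass $h$ with $0<h\le q(x_*)$. In particular, $b<1$ at $x_*$.

Let $\phi(x)=\omega(x)-(x-\gamma)q(x)$. Equation (14) implies $\phi(x_*)\le1$, with equality if $h=q(x_*)$. Direct substitution gives
$$\phi-1=\frac{\gamma M_1}{uM_2}\,(\Gamma_1+\Gamma_2),\qquad\Gamma_1=u\Big(\frac{M_2}{M_1^2}-1\Big),\qquad\Gamma_2=b(u+a)-a.\tag{16}$$
By Jensen's inequality, $\Gamma_1\ge0$.

*Step 3: the case $\gamma>1$.* If $a\le0$, then $\Gamma_2=bu-a(1-b)>0$. If $a>0$, the identity $uy(1-\tau y)=1-\tau^2y^2$ gives
$$\Gamma_2\ge bu-a=1-\frac{\langle1-\tau^2y^2\rangle}\gamma>1-\frac1\gamma>0.$$
In both cases $\phi(x_*)>1$, a contradiction.

*Step 4: the case $\gamma<1$.* The integrand in (10) is nonnegative and lower semicontinuous, with value $+\infty$ on the diagonal. Passing to the limit gives
$$1\ge\gamma h^2+2h(x_*-\gamma)J,\qquad J=\int\frac{\lambda\,d\mu^-(\lambda)}{x_*-\lambda}.\tag{17}$$
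So $J$ is finite, and $\mu^-$ has no atom at $x_*$. Hence $h=q(x_*)$ and $\phi(x_*)=1$.

Subtracting the pole from (15) and letting $x\downarrow x_*$ gives
$$J=-\frac{\omega\,\omega''}{2\,\omega'^2}(x_*).$$
If $x_*=x_+$, derivatives are taken from the right. They exist because $\omega'=M_2/(M_1^2(1-b))$, so that $M_3=\infty$ at $x_+$ would force $\omega''\to-\infty$ and $J=\infty$.

Differentiating $\phi=\omega\,[1-(1-\gamma/x)/\omega']$ yields, at $x_*$,
$$\frac\omega{\omega'}\,\phi'=\phi-\gamma q^2-2q(x_*-\gamma)J.$$
Thus (17) says that $\phi'(x_*)\ge0$. We show that in fact $\phi'(x_*)<0$.

Since $y\ge1/u$,
$$M_1M_3-M_2^2=M_1\min_{\theta\in\mathbb R}\langle y(y-\theta)^2\rangle\ge\frac{M_1}u(M_2-M_1^2).$$
Using $dM_j/du=-jM_{j+1}$, we deduce
$$\frac{d\Gamma_1}{du}=\frac{M_2-M_1^2}{M_1^2}-\frac{2u(M_1M_3-M_2^2)}{M_1^3}\le0.$$
Moreover, $a>0$ because $uM_1\ge1>\gamma$. We also have
$$\frac{da}{du}=-b,\qquad\frac{db}{du}<0,\qquad\frac{d(ub)}{du}=b-\frac{2u\langle\tau y^3\rangle}\gamma\le-b.$$
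Therefore
$$\frac{d\Gamma_2}{du}=\frac{d(ub)}{du}+a\frac{db}{du}-b^2+b\le-b^2<0.$$
Since $\Gamma_1+\Gamma_2$ vanishes at $x_*$, (16) gives $\phi'(x_*)<0$, a contradiction. ∎

For white noise, (16) reduces to
$$\Gamma_1+\Gamma_2=1-\frac1\gamma+\frac1{(\omega-1)^2}+\frac\gamma{(\omega-1)^3},$$
which makes the role of $\gamma=1$ explicit.

### C. Delocalization and strong convexity

Proposition 6 does not yet imply uniqueness, because the gap $\lambda_k-\lambda_{k+1}$ may be of order $p^{-2/3}$. The weights must be located to a finer precision than this gap.

**Proposition 7.** *Suppose that $\min_iw_i\ge1-\delta/2$ and $W^{-1}=I+D_1+D_2$, with $D_1$ and $D_2$ diagonal and*
$$\|D_1\|\le\delta,\qquad\|D_2\|=o(1),\qquad\sum_i|(D_2)_{ii}|\le C.$$
*Then $\max_i\rho_i\le p^{-0.36}$.*

*Proof.* Fix $j\le k$, and let $y=W^{1/2}v_j$ and $\lambda=\lambda_j\ge(1-\delta/2)\lambda_{k+1}^0$. The eigenvector equation reads $(I-K_0/\lambda)y=-(D_1+D_2)y$. Thus
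$$y=E_\delta y-Z_\lambda D_1y-Z_\lambda D_2y.$$
Multiply by $Y\in\{I,N\}$, and separate the diagonal of $YZ_\lambda$ in the last term. By (E3),
$$|(Yy)_i|\le Cp^{-0.365}+C\|D_2\|\,|y_i|.$$
With $Y=I$, the last term is absorbed, and $|y_i|\le Cp^{-0.365}$. With $Y=N$, the same bound follows for the entries of $Bv_j=W^{1/2}Ny$. Finally, (11) holds because all weights are close to one. ∎

Consider the box
$$\mathcal B=\{t\in\mathbb R^n:\ |t_i+\log N_{ii}|\le p^{-0.7}\ \text{for all }i\}.$$

**Proposition 8.** *(a) If $w$ is admissible, then $t\in\mathcal B$.*

*(b) If $\|t\|_\infty\le\delta/4$, then $t(R(w))\in\mathcal B$. In particular, iteration (1) preserves $\mathcal B$.*

*(c) On $\mathcal B$, $\lambda_j/\lambda_j^0=1+O(p^{-0.7})$ for $j\le k+1$.*

*(d) On $\mathcal B$, $\mathcal K(s)\le Cp^{-0.04}\|s\|^2$ and $\frac12I\preceq\nabla^2F\preceq2I$. The function $F$ has exactly one critical point $\hat t$ in $\mathcal B$.*

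*Proof.* (a) Take $D_1=D_0$ and $D_2=\operatorname{diag}(1/w_i-N_{ii})$. Propositions 4 and 6 and (13) show that Proposition 7 applies. Then (12) gives $w_iN_{ii}=1+O(p^{-0.72})$.

(b) Proposition 7 applies with $D_2=0$, so
$$d_i=w_iN_{ii}+O(p^{-0.72}).\tag{18}$$
The new weights are $w_i/d_i$, which proves the claim.

(c) Let $D=W^{-1}-I$ and $E=E_\Delta$. On $\mathcal B$, we have $\|D\|\le2\eta$, and $\|EDE\|\le Cp^{-0.7}$ by (E4). Bound the off-diagonal blocks of $D$ using
$$2\|D\|\|y_1\|\|y_2\|\le\frac{4\|D\|^2}\Delta\|y_1\|^2+\frac\Delta4\|y_2\|^2.$$
Since $\eta^2/\Delta=p^{-5/7}\log^2p$, this gives
$$W^{-1}\succeq(1-Cp^{-0.7})E+(1-\Delta/2)(I-E).$$
The $\lambda_j$ are the min-max values of $y^HK_0y/y^HW^{-1}y$. On the kernel of $E$, the eigenvalues of $K_0$ are below $(1-\Delta)\lambda^0_{k+1}$. The upper bound in (c) follows. Restricting the quotient to the range of $E$ gives the lower bound.

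(d) By (c) and (E2), we have $\lambda_k>\gamma$ and $1-\lambda_{k+1}/\lambda_k\ge\frac12p^{-0.68}$ on $\mathcal B$. All coefficients in (5) are thus at most $Cp^{0.68}$. By Proposition 7,
$$\mathcal K(s)\le Cp^{0.68}\sum_{j\le k}\|D_sv_j\|^2\le Cp^{0.68-0.72}\|s\|^2.$$
Proposition 1(b) and (18) give the bounds on the Hessian.

By (18), $\partial_iF$ is positive on the face of $\mathcal B$ where $t_i$ is largest, and negative on the opposite face. The minimizer of $F$ on $\mathcal B$ is therefore interior. By strong convexity, it is the only critical point in $\mathcal B$. ∎

*Proof of Theorem 1, part 1.* Let $\widehat R=R(e^{\hat t})$. By Propositions 1(b) and 8(d), it is a critical point with positive definite Hessian. Conversely, let $R$ be any second-order critical point. By Propositions 1(a) and 8(a), $t(R)$ is a critical point of $F$ in $\mathcal B$. Hence $t(R)=\hat t$ and $R=\widehat R$. ∎

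## VI. Algorithms and statistical performance

### A. Convergence of majorization-minimization

*Proof of Theorem 1, parts 2 and 3.* Write $t^{(m)}=t(R^{(m)})$ and $\hat\ell=\ell(\widehat R)=F(\hat t)$.

*Inside the box.* By Proposition 8(d), on $\mathcal B$ we have
$$\tfrac14\|t-\hat t\|^2\le F(t)-\hat\ell\le\min\big(1,\|\nabla F(t)\|^2\big).$$
Also, $d-1-\log d\ge(d-1)^2/4$ for $|d-1|\le1/2$. If $t^{(m)}\in\mathcal B$, then $t^{(m+1)}\in\mathcal B$, and (4) gives
$$0\le F(t^{(m+1)})-\hat\ell\le\ell(R^{(m+1)})-\hat\ell\le\tfrac34\big(F(t^{(m)})-\hat\ell\big).\tag{19}$$
So once the weights enter $\mathcal B$, the iterates converge to $\widehat R$ at the stated rate.

*Arbitrary initialization for $n>p$.* For every set $T$ of $p$ columns, Hadamard's inequality gives
$$\prod_{i\in T}x_i^HR^{-1}x_i\ge\frac{|\det X_T|^2}{\det R}.$$
Almost surely, all these minors are nonzero. Averaging the logarithms over $T$ shows that $\ell$ is bounded below.

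If $t^{(m)}\notin\mathcal B$, then $|d_i-1|>1/p$ for some $i$, by Proposition 8(a). By (4), the step decreases $\ell$ by at least $1/(4p^2)$. The weights therefore enter $\mathcal B$ at some first time $m_1$, and
$$\hat\ell\le F(t^{(m_1)})\le\ell(R^{(m_1)})\le\ell(R^{(0)})-\frac{m_1}{4p^2}.$$
As $R^{(0)}$ is arbitrary, $\widehat R$ is a global minimizer. The same inequality gives $m_1\le m_0$.

If $R$ is any global minimizer on $\overline{\mathcal M}$, then (4) forces all $d_i=1$ at $t(R)$, and $R$ minimizes $\mathcal L(\cdot,t(R))$. Thus $t(R)=\hat t$ and $R=\widehat R$.

*Unboundedness for $n<p$.* Let $P_k$ project onto the span of $x_1,\dots,x_k$. As $\theta\to\infty$,
$$L(I_p+\theta P_k)\le k(n-p)\log(1+\theta)+O(1)\to-\infty.$$

*The initialization (2).* Let $\bar x_i$ consist of the last $p-k$ coordinates of $x_i$, so that $\|\bar x_i\|^2=N_{ii}$. The following Gaussian tail bounds hold for all $i$ simultaneously, with probability tending to one. We add them to the event of Section IV.

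The projection of $\bar x_i$ onto the independent subspace $\operatorname{span}\{\bar x_l:l\in J_i\}$ has squared norm at most $Cp^{-1/2}$. Hence
$$1/w_i^{\rm init}\ge N_{ii}-Cp^{-1/2}.$$

For the reverse inequality, let $\alpha$ be the minimum-norm solution of $\sum_{l\in J_i}\alpha_lf_l=f_i$. Since $\sum_{l\in J_i}f_lf_l^H\succeq\frac12p^{-1/2}I$, we have $\|\alpha\|^2\le2p^{-1/2}\log^2p$. The combination $\sum_l\alpha_lx_l$ cancels the first $k$ coordinates of $x_i$, whatever the values of $\tau_1,\dots,\tau_k$. The vector $\sum_l\alpha_l\bar x_l$ is independent of $\bar x_i$ and has norm at most $C\|\alpha\|$. Therefore
$$1/w_i^{\rm init}\le\Big\|\bar x_i-\sum_l\alpha_l\bar x_l\Big\|^2\le N_{ii}+Cp^{-1/2}\log^2p.$$

Thus $\|\log w^{\rm init}\|_\infty\le\delta/4$. Proposition 8(b) gives $t^{(0)}\in\mathcal B$, and (19) concludes. ∎

For $n<p$, a descent method started below the level $L(\widehat R)$ cannot converge to any local minimum. On the other hand, whenever a method such as those of [1] converges to a local minimum, that minimum is $\widehat R$.

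### B. Equivalence with Gaussian principal component analysis

*Proof of Theorem 1, part 4.* Let $w=e^{\hat t}$. The leading eigenvalues of $\widehat R$ and of the oracle covariance are $\lambda_j/\gamma$ and $\lambda_j^0/\gamma$. The first claim is therefore Proposition 8(c).

Let $U_0$ and $V_0$ hold the $k$ leading left and right singular vectors of $X$. The columns of $V_0$ lie in the range of $E_\Delta$, so (E4) gives $V_0^HWV_0=I_k+O(p^{-0.7})$. Hence
$$\det(U_0^HS(w)U_0)=\det(V_0^HWV_0)\prod_{j\le k}\lambda_j^0\ge(1-Cp^{-0.7})\prod_{j\le k}\lambda_j.$$

Let $\theta_j$ be the principal angles between the two principal subspaces, and set $\chi=\prod_j\cos^2\theta_j$. The second eigenvalue of the $k$-th exterior power of $S(w)$ is $\lambda_{k+1}/\lambda_k$ times the first. It follows that
$$\det(U_0^HS(w)U_0)\le\Big(\chi+(1-\chi)\frac{\lambda_{k+1}}{\lambda_k}\Big)\prod_{j\le k}\lambda_j.$$
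Comparing the two bounds gives $1-\chi\le Cp^{0.68-0.7}\to0$, so all the angles tend to zero. ∎

Since $p^{-0.7}=o(p^{-2/3})$, Gaussian limit theorems for the leading eigenvalues and the principal subspace [25]–[27] carry over to $\widehat R$. Two examples follow.

**Corollary 1.** *Let $n/p\to\gamma\in(0,\infty)\setminus\{1\}$, with $k$ fixed and arbitrary radii.*

*(a) If $R_0=I_p$, the largest eigenvalue of $\widehat R$ has a Tracy–Widom limit, with the same centering and scaling as for the Gaussian sample covariance matrix.*

*(b) If $k=1$ and $R_0=I_p+\theta uu^H$, with $\|u\|=1$ and $\theta>0$ fixed, the leading eigenvector $\hat u$ of $\widehat R$ satisfies*
$$|u^H\hat u|^2\to\frac{\big(1-1/(\gamma\theta^2)\big)_+}{1+1/(\gamma\theta)}\quad\text{in probability.}$$

## VII. Conclusions and perspectives

For fixed rank and under (A), the structured Tyler cost has a single local minimum with high probability in large dimension. This minimum is computable and asymptotically matches principal component analysis on Gaussian data. The threshold $n=p$ decides whether it is also global. For $n<p$, the estimator should therefore be defined as the local minimizer.

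The results are asymptotic and give no explicit guarantee at small dimensions, such as $p=16$ in the experiments of [1]. They leave open the regimes $n/p\to0$, $1$ or $\infty$, growing ranks, and ill-conditioned noise spectra.

## References

[1] F. Bouchard, A. Breloy, G. Ginolhac, A. Renaux, F. Pascal, "A Riemannian framework for low-rank structured elliptical models," arXiv preprint, Jan. 2020.

[2] Y. Sun, P. Babu, D. P. Palomar, "Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions," *IEEE Trans. Signal Process.*, 2016.

[3] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, 1987.

[4] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, 2012.

[5] M. E. Tipping, C. M. Bishop, "Probabilistic principal component analysis," *J. R. Stat. Soc. B*, 1999.

[6] D. Hong, K. Gilman, L. Balzano, J. A. Fessler, "HePPCAT: Probabilistic PCA for data with heteroscedastic noise," *IEEE Trans. Signal Process.*, 2021.

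[7] A. Montanari, B. Saeed, "Topological trivialization in non-convex empirical risk minimization," arXiv:2602.14969, 2026.

[8] A. Maillard, T. Bonnaire, G. Biroli, "Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval," arXiv:2602.17779, 2026.

[9] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, 2000.

[10] O. Mangoubi, N. K. Vishnoi, "Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations," *COLT*, 2023.

[11] C. Franks, A. Moitra, "Rigorous guarantees for Tyler's M-estimator via quantum expansion," *COLT*, 2020.

[12] G. Lerman, T. Zhang, "The sharp phase transition of Tyler's M-estimator for robust subspace recovery," arXiv:2606.06782, 2026.

[13] N. Halko, P.-G. Martinsson, J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, 2011.

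[14] T. Zhang, X. Cheng, A. Singer, "Marčenko–Pastur law for Tyler's M-estimator," *J. Multivariate Anal.*, 2016.

[15] R. Couillet, "Robust spiked random matrices and a robust G-MUSIC estimator," *J. Multivariate Anal.*, 2015.

[16] G. Drašković, F. Pascal, "New insights into the statistical properties of M-estimators," *IEEE Trans. Signal Process.*, 2018.

[17] S. Chewi, A.-A. Pooladian, "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," *C. R. Math.*, 2023.

[18] A. S. Lewis, "The convex analysis of unitarily invariant matrix functions," *J. Convex Anal.*, 1995.

[19] J. Ramírez, B. Rider, B. Virág, "Beta ensembles, stochastic Airy spectrum, and a diffusion," *J. Amer. Math. Soc.*, 2011.

[20] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin, "Isotropic local laws for sample covariance and generalized Wigner matrices," *Electron. J. Probab.*, 2014.

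[21] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[22] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.

[23] J. W. Silverstein, Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, 1995.

[24] J. W. Silverstein, S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, 1995.

[25] I. M. Johnstone, "On the distribution of the largest eigenvalue in principal components analysis," *Ann. Statist.*, 2001.

[26] J. Baik, G. Ben Arous, S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

[27] F. Benaych-Georges, R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, 2011.
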